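# The Exact Many-User Rate of Coded Caching with Heterogeneous User Profiles under Uncoded Placement

Claude

*Autonomous unpublished manuscript*

## Abstract

Coded caching trades storage at the users for traffic on a shared link. In the model with heterogeneous user profiles, $G$ equal classes of users share a set of common files, and each class also has its own unique files. The known schemes either cache both types of file in the same proportion or deliver them separately. The optimal peak rate under uncoded placement is known within a factor of 2.

This paper asks what can be gained by caching the two types in different proportions and still coding them together. It proposes a scheme that hides all the unique traffic of one class inside the common traffic. For uncoded placement and fixed $G$, as the numbers of users and files grow, we prove that nothing more can be gained. The optimal peak and uniform-average rates both converge to the lower convex envelope of the new scheme and the scheme that ignores the classes. If users may only cache files that they can request, the new scheme alone is optimal in this limit.

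## I. Introduction

A coded caching system fills the users' memories before their requests are known, so that one coded transmission can later serve many users. Maddah-Ali and Niesen [1] introduced this idea for users who may request any file. For such users, the optimal rate with uncoded placement is known exactly [2], [3].

Less is known when users have different interests. Caching files that one will never request can help with as few as two users [4], and the benefit can be unbounded in larger systems [5]. Wang and Peleato [6] proposed a model in which each class of users requests either common files or files unique to that class. Zhang, Wang, Aggarwal and Peleato [7] compared three schemes for it, which treat all files as common, split the two types, or treat all files as unique. Their best gap to the cut-set bound is a factor of 8, over a restricted range of cache sizes.

The closest work is that of Brunero and Elia [8]. They proved that the split scheme is within a factor of 2 of the optimal peak rate under uncoded placement, and they left the exact limit open.

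None of the three schemes ever combines, in one message, files that are cached in different proportions. This suggests a question: *how much of the unique traffic can be carried by the common traffic for free?* With uncoded placement and many users, the answer turns out to be the traffic of exactly one class, unless users also store the files of other classes.

The contributions of this paper are: 1) a scheme that pays for the unique files of only $G-1$ classes; 2) a lower bound that extends the acyclic bound used in [2], [3], [8]; 3) the exact limit of the optimal peak and uniform-average rates under uncoded placement, for fixed $G$ and many users and files; 4) explicit ranges of cache sizes on which each scheme is optimal in that limit. For finite systems we obtain upper and lower bounds rather than an exact value. Coded placement is not considered.

Section II describes the model and the earlier schemes. Section III presents the new scheme and Section IV the lower bound. Section V combines them, Section VI gives numerical examples, and Section VII concludes.

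## II. Background

### A. System Model

A server is connected by an error-free broadcast link to $K$ users, who form $G\ge2$ classes of $L=K/G$ users each. It stores $N=N_c+GN_u$ independent files of $F$ uniform bits. Every user may request any of the $N_c$ common files or any of the $N_u$ unique files of its own class.

Placement is uncoded: each user copies at most $MF$ bits of the library. A placement is *selfish* if users only store bits of files that they may request. Given the demand vector $\vec d$, the server sends $R_{\vec d}F$ bits, which may be any function of the library. Each user must then recover its file without error.

**Definition 1.** The optimal peak rate $R^*(M)$ is the infimum of $\max_{\vec d}R_{\vec d}$ over all $F$ and all such schemes. The optimal uniform-average rate $\tilde R^*(M)$ is the infimum of $\mathbb E R_{\vec d}$ when the users choose independently and uniformly among the files they may request.

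Throughout the paper, $M>0$ and

$$n=G-1,\qquad \phi(z)=\frac{1-z}{z},\qquad z_+=\max(z,0).$$

### B. Existing Schemes

The scheme of [1], called the MN scheme below, splits each file into equal segments indexed by the $t$-subsets of users. It sends one sum of segments for every $(t+1)$-subset. Its rate $(K-t)/(t+1)$ tends to $\phi(z)$ when $K\to\infty$ and $t/K\to z$.

Consequently, the peak rates of the three schemes in [7] have the following limits for many users and $M\le N_c+N_u$.

- **Scheme 1 (all common):** $R^{(1)}(M)=\phi(M/N)$.
- **Scheme 2 (split):** $R^{(2)}(M)=\min\{\phi(r)+G\phi(p): r,p\in(0,1],\ N_cr+N_up\le M\}$.
- **Scheme 3 (all unique):** $R^{(3)}(M)=G\phi\big(M/(N_c+N_u)\big)$.

Here $r$ and $p$ are the fractions that a user stores of each common file and of each unique file of its class. We extend the first curve to all $M>0$ by $R^{(1)}(M)=(N/M-1)_+$.

## III. Proposed Scheme

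Scheme 4 keeps separate cache sections for the two types of file but delivers them jointly. It rests on a simple observation: a user who requests one type of file can compute multicast messages of the other type from its cache. The use of maximum distance separable (MDS) codes to exploit such side information goes back to [9]. Joint delivery of files cached in different proportions was used for nonuniform popularities in [10].

**Theorem 1.** *For any integers $0\le t_c\le t_u\le K$, there is a scheme with selfish uncoded placement, cache size $M=(N_ct_c+N_ut_u)/K$, and peak rate at most*

$$\frac{K-t_c}{t_c+1}+(G-1)\frac{K-t_u}{t_u+1}.\tag{1}$$

*Proof.* Place the common files by the MN scheme with parameter $t_c$. Split each unique file of class $g$ into equal segments indexed by the $t_u$-subsets $\mathcal A$ of *all* $K$ users. Store segment $\mathcal A$ only at the members of $\mathcal A$ that belong to class $g$. This uses the stated memory. If $t_u=K$, MN delivery of the common files suffices, so assume $t_u<K$.

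For sets of users with $|\mathcal S|=t_c+1$ and $|\mathcal T|=t_u+1$, define

$$C_{\mathcal S}=\bigoplus_{\substack{k\in\mathcal S\\ d_k\text{ common}}}W_{d_k,\mathcal S\setminus\{k\}},\qquad U_{g,\mathcal T}=\bigoplus_{\substack{k\in\mathcal T\text{ in class }g\\ d_k\text{ unique}}}W_{d_k,\mathcal T\setminus\{k\}},$$

where $W_{d,\mathcal A}$ is segment $\mathcal A$ of file $d$, and empty sums are zero. Split $C_{\mathcal S}$ into equal pieces $C_{\mathcal S,\mathcal T}$, one for each $\mathcal T\supseteq\mathcal S$. For fixed $k\in\mathcal T$, the pieces with $k\in\mathcal S\subseteq\mathcal T$ have total length

$$\frac{\binom{t_u}{t_c}F}{\binom K{t_c}\binom{K-t_c-1}{t_u-t_c}}\ \ge\ \frac{\binom{t_u}{t_c}F}{\binom K{t_c}\binom{K-t_c}{t_u-t_c}}=\frac{F}{\binom K{t_u}},\tag{2}$$

and the right side is the length of $U_{1,\mathcal T}$.

Choose $F$ so that all pieces and segments consist of whole symbols of a sufficiently large field of characteristic 2. Encode $U_{1,\mathcal T}$ with an MDS code into blocks $E_{\mathcal S,\mathcal T}$, one for each $\mathcal S\subseteq\mathcal T$, of the same length as the pieces. The server sends

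$$C_{\mathcal S,\mathcal T}\oplus E_{\mathcal S,\mathcal T}\quad(\mathcal S\subseteq\mathcal T),\qquad U_{g,\mathcal T}\oplus U_{1,\mathcal T}\quad(g=2,\dots,G)$$

for every $\mathcal T$. The total rate is (1).

Consider a user $k$ of class $g$, and any $\mathcal T\ni k$.

- If $k$ requests a common file, it computes $U_{g,\mathcal T}$ from its cache and obtains $U_{1,\mathcal T}$. It can then remove the blocks $E_{\mathcal S,\mathcal T}$. In this way it recovers $C_{\mathcal S}$ for every $\mathcal S\ni k$.
- If $k$ requests a unique file, it computes $C_{\mathcal S}$ for every $\mathcal S\ni k$ and obtains the corresponding blocks $E_{\mathcal S,\mathcal T}$. By (2), these determine $U_{1,\mathcal T}$, and hence $U_{g,\mathcal T}$.

In both cases, $k$ stores every term of the recovered sums except its own missing segment, so it decodes its file. ∎

Define

$$R^{(4)}(M)=\min\{\phi(r)+n\phi(p):\ 0<r\le p\le1,\ N_cr+N_up\le M\},\tag{3}$$

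and let $R^\infty$ be the largest convex function on $(0,\infty)$ lying below both $R^{(1)}$ and $R^{(4)}$.

**Corollary 1.** *For every $K$, we have $R^*(M)\le R^\infty(M)$. Selfish placements achieve every peak rate above $R^{(4)}(M)$.*

*Proof.* A scheme for larger classes also serves smaller ones, by adding fictitious users. Apply Theorem 1 with $K'$ users, $t_c=\lfloor K'r\rfloor$ and $t_u=\lfloor K'p\rfloor$, and let $K'\to\infty$. Do the same for Scheme 1, and use memory sharing. ∎

## IV. Lower Bound

We first bound the length of a single transmission by assigning weights to the users. We then generate these weights from a path, and finally choose a random path that matches $R^\infty$.

### A. A Weighted Bound

**Theorem 2.** *Let $X$ be a function of independent uniform bits $B_1,\dots,B_I$. Suppose that user $k$ decodes the bits indexed by $\mathcal D_k$ from $X$ and the bits indexed by a disjoint set $\mathcal Z_k$. Let the weights $0\le\omega_k(1)\le\dots\le\omega_k(I)$ satisfy*

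$$\sum_{k:\ i\in\mathcal Z_k\cup\mathcal D_k}\omega_k(i)\le1\quad\text{for every }i.\tag{4}$$

*Then $H(X)\ge\sum_k\sum_{i\in\mathcal D_k}\omega_k(i)$.*

*Proof.* Put $\nu_i=I(X;B_i\mid B_{<i})=1-H(B_i\mid X,B_{<i})$, so that $H(X)=\sum_i\nu_i$. Fix $k$ and $l$, and let $\mathcal E=\{i\in\mathcal Z_k\cup\mathcal D_k:i\ge l\}$. Decodability gives

$$|\mathcal D_k\cap\mathcal E|=I(X;B_{\mathcal D_k\cap\mathcal E}\mid B_{<l},B_{\mathcal Z_k\cap\mathcal E})\le I(X;B_{\mathcal E}\mid B_{<l})\le\sum_{i\in\mathcal E}\nu_i.$$

The last step uses the chain rule, the independence of the bits, and the fact that conditioning reduces entropy. Multiply by $\omega_k(l)-\omega_k(l-1)$, where $\omega_k(0)=0$. Summing over $l$ and $k$ and applying (4) proves the claim. ∎

**Remark.** The argument adapts the chain-rule proof of the fractional Shearer inequality [11], [12]. The acyclic bound [13] is a special case. To recover it, sort the bits by the first user who stores or wants them. Then set $\omega_k(i)=1$ if no user before $k$ stores or wants bit $i$, and $\omega_k(i)=0$ otherwise.

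### B. Weights from Paths

A *path* is a continuous, unbounded, coordinatewise nondecreasing map

$$t\mapsto\big(\pi^c_g(t),\pi^u_g(t)\big)_{g=1}^G$$

that starts at the origin. For $x\in(0,1]^G$, write $s=\sum_gx_g$, and let $t(x)$ be the first time at which

$$\sum_gx_g\big(\pi_g^c(t)+\pi_g^u(t)\big)=1.\tag{5}$$

For a random path, define

$$f_c(x)=\mathbb E\sum_g(1-x_g)\pi^c_g(t(x)),\qquad f_g(x)=G\,\mathbb E\big[(1-x_g)\pi^u_g(t(x))\big].$$

**Definition 2.** A random path *certifies* the value $V$ at prices $(\alpha,\kappa)$ if there are numbers with $v_c+v_u=V$ such that, for all $x$ and $g$,

$$f_c(x)\ge v_c-\alpha s/G,\qquad f_g(x)\ge v_u-\kappa s.\tag{6}$$

It certifies $V$ *for selfish placements* if the second inequality is only required in the limit $x_j\to0$ for all $j\ne g$.

**Theorem 3.** *Suppose that a random path certifies $V$ at prices $(\lambda N_c,\lambda N_u)$, with $\lambda>0$. Let $h$ be an integer with*

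$$\sqrt{2G}\le h\le\min(L/2,\ N_c/G,\ N_u),\qquad\text{and put}\quad\epsilon=\frac1h+\sqrt{\frac{\ln h}{h}}.\tag{7}$$

*Then*

$$R^*(M)\ge\Big(1-\frac{2G}{h^2}\Big)\big(V-\lambda(M+\epsilon N)\big).\tag{8}$$

*The same bound, multiplied by a number $P_h$, holds for $\tilde R^*(M)$. Here $P_h\to1$ as $L,N_c,N_u\to\infty$ with $h$, $G$ and $N_c/N_u$ fixed. A certificate for selfish placements gives the same bounds for selfish schemes.*

*Proof.* Draw the demands uniformly. In each class, select uniformly a group of $h$ users requesting common files and a group of $h$ users requesting unique files. Let $P_h>0$ be the probability that this is possible and that the $2Gh$ selected users request distinct files. In the stated limit, both types of request are plentiful and collisions among $2Gh$ requests are rare, so $P_h\to1$.

Condition on this event, and let $\hat R$ be the conditional mean of $R_{\vec d}$. The peak rate is at least $\hat R$, and the average rate is at least $P_h\hat R$. By symmetry, the groups and their distinct files are uniformly distributed.

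For a library bit, let $z_g$ be the fraction of class $g$ that stores it, and put $x_g=\min(1,z_g+\epsilon)$. Call the bit *regular* if, for every $g$, each group of class $g$ has at most $hx_g$ members who store or request it.

Draw the path independently. List the irregular bits first, with weight zero, and then the regular bits by increasing $t(x)$. On a regular bit, give the members of the two groups of class $g$ the weights $\pi_g^c(t(x))/h$ and $\pi_g^u(t(x))/h$, respectively. Unselected users have weight zero. These weights are nondecreasing along the list, and (5) implies (4).

A given common bit is requested and not stored by some member of the common group of class $g$ with probability $h(1-z_g)/N_c$. For a unique bit of class $g$ and the unique group, the probability is $h(1-z_g)/N_u$.

Condition on that event and on the requesting user. The other members of each group are then a uniform sample, without replacement, of the remaining users of its class. In a group of class $j$, the number who store or request the bit has mean at most $hz_j+1$. By Hoeffding's inequality for sampling without replacement [14], it exceeds its mean by more than $\sqrt{h\ln h}$ with probability at most $h^{-2}$. The bit is therefore regular with conditional probability at least $1-2G/h^2$.

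Theorem 2 and $1-z_g\ge1-x_g$ now give

$$\hat R\ge\Big(1-\frac{2G}{h^2}\Big)\Bigg[\frac1{N_cF}\sum_{\text{common bits}}f_c(x)+\frac1{GN_uF}\sum_g\sum_{\text{unique bits of }g}f_g(x)\Bigg].$$

By (6), the bracket is at least $V-\frac{\lambda}{GF}\sum_{\text{bits}}s$. The memory constraint gives $\sum_{\text{bits}}s\le GF(M+\epsilon N)$, which proves (8).

Under a selfish placement, nobody outside class $g$ stores or requests its unique bits. For those bits the argument works with arbitrarily small positive $x_j$, $j\ne g$, and we let these coordinates tend to zero. ∎

### C. Choice of the Path

Let $\psi(a)=\min_{0<z\le1}\{\phi(z)+az\}$. Thus $\psi(a)=a$ for $0\le a\le1$, and $\psi(a)=2\sqrt a-1$ for $a\ge1$. For prices $\alpha,\kappa\ge0$, not both zero, put

$$a=\max\Big(\alpha,\frac{\alpha+\kappa}{G}\Big),\qquad\mu=\alpha+\kappa-a,$$

$$V_1=\psi(\alpha+G\kappa),\qquad V_4=\psi(a)+n\psi(\mu/n).$$

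At prices $(\lambda N_c,\lambda N_u)$ we have

$$V_i=\min_M\{R^{(i)}(M)+\lambda M\},\qquad i=1,4.\tag{9}$$

For $i=4$, this holds because $\alpha r+\kappa p\ge ar+\mu p$ whenever $r\le p$, with equality at the minimizers

$$r=\min\big(1,1/\sqrt a\big),\qquad p=\min\big(1,\sqrt{n/\mu}\big).\tag{10}$$

The construction of the path needs one inequality. For $c\ge1$, define $S_c(z)=(1-cz)_+^2/(1-z)$ on $[0,1)$, and $S_c(1)=0$.

**Lemma 1.** *Given $\mu>0$, put*

$$v=n\psi(\mu/n),\qquad c^*=\frac{G\mu}{v}-\frac v4,\qquad c=\max\big(c^*,\sqrt{\mu/n}\big),$$

$$A=c+\frac v2,\qquad\mu'=\frac{A^2-c^2-\mu}{n}.$$

*Then $c^*>1$, and $\mu'=\mu$ if $c=c^*$. Write $p=x_g$ and consider the functions*

$$\Phi(x)=\gamma(1-cp)_+^2+(1-p)\sum_{j\ne g}\frac{S_c(x_j)(1-\gamma x_j)}{s-x_j},\qquad1\le\gamma\le c,\tag{I}$$

$$\Phi(x)=\frac\beta s(1-cp)_+^2+(1-p)\sum_{j\ne g}\frac{S_c(x_j)(s-\beta x_j)}{s(s-x_j)},\qquad0<\beta<1.\tag{II}$$

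*One of them, with a constant $\gamma$ or $\beta$ depending only on $G$ and $\mu$, satisfies*

$$\Phi(x)\ge v-\mu p-\mu'(s-p)\quad\text{for all }x\in(0,1]^G.\tag{11}$$

*Proof.* See the Appendix. ∎

**Theorem 4.** *At any prices $\alpha,\kappa\ge0$, not both zero, some random path certifies $\min(V_1,V_4)$. Some random path certifies $V_4$ for selfish placements.*

*Proof.* All our paths begin with a stage in which a single class, the *leader*, receives weight.

*The first stage.* Put $c_0=\max(1,\sqrt a)$, $\rho=\alpha/a$ and $v=n\psi(\mu/n)$. Let $\tau=1+(c_0-1)Y$, where $Y$ has density $2y^{-3}$ on $[1,\infty)$. Direct integration gives

$$\mathbb E(1-\tau z)_+=S_{c_0}(z).$$

Choose the leader $j$ uniformly. Raise $\pi_j^c$ from $0$ to $\tau$ with probability $\rho$, and otherwise raise $\pi_j^u$ in the same way. All these choices are independent.

The amount raised by time $t(x)$ is $\min(\tau,1/x_j)$, and

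$$(1-x_j)\,\mathbb E\min(\tau,1/x_j)=\phi(x_j)\big(1-S_{c_0}(x_j)\big)\ge2c_0-1-c_0^2x_j\ge\psi(a)-ax_j.$$

Hence $f_c(x)\ge\rho\psi(a)-\alpha s/G$. With $p=x_g$, this stage also contributes at least $(1-\rho)\psi(a)-(\kappa-\mu)p$ to $f_g(x)$. To certify $V_4$, it suffices that the rest of the path contribute to $f_g(x)$ at least

$$v-\mu p-\kappa(s-p).\tag{12}$$

We use two ways of continuing forever. The *full* continuation raises all coordinates $\pi_g^u$ at equal speed. The *partial* continuation raises all of them except the leader's. By time $t(x)$, each raised coordinate has gained $(1-\tau x_j)_+/s$ in the first case and $(1-\tau x_j)_+/(s-x_j)$ in the second.

*Selfish placements.* The partial continuation contributes $(1-p)\sum_{j\ne g}S_{c_0}(x_j)/(s-x_j)$. As $x_j\to0$ for $j\ne g$, this tends to $n\phi(p)\ge v-\mu p$, as required.

*The case $V_4\le V_1$.* If $\kappa=0$, then (12) is zero and any continuation works. Otherwise $\mu>0$, and we use the constants of Lemma 1. We claim that $c_0\le c$ and $\mu'\le\kappa$.

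- Suppose $\kappa\le n\alpha$, so that $a=\alpha$ and $\mu=\kappa$. If $\alpha\le1$, then $c_0=1<c^*$. Otherwise $V_4\le V_1$ reads $2c_0+v\le2\sqrt{c_0^2+G\mu}$, which is equivalent to $c_0\le c^*$. Since also $\sqrt{\mu/n}\le c_0$, we obtain $c=c^*$ and $\mu'=\kappa$.
- Suppose $\kappa>n\alpha$, so that $\mu=na\le\kappa$ and $c_0\le c$. If $c=c^*$, then $\mu'=\mu$. Otherwise $c=\sqrt a$ and $V_4=2A-1=\psi(A^2)$. Hence $A^2\le\alpha+G\kappa=c^2+\mu+n\kappa$, which gives $\mu'\le\kappa$.

It follows that $S_{c_0}\ge S_c$, and that the right side of (11) is at least (12). It remains to find a continuation that contributes at least $\Phi$.

For form (II), use the full continuation with probability $\beta$ and the partial one otherwise. The contribution is (II) with $c_0$ in place of $c$, so it is at least $\Phi$.

For form (I), condition on $\tau$ and consider the convex function $T(z)=(1-\tau z)_+(1-\gamma z)_+$. Since $T(z)=\int(y-z)_+\,T''(dy)$ and $T(0)=1$, the measure $y\,T''(dy)$ is a probability law on $(0,1/\tau]$. Draw $1/\tau'$ from this law. Then $\tau'\ge\tau$, and averaging also over $\tau$ gives

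$$\mathbb E(1-\tau'z)_+=S_{c_0}(z)(1-\gamma z)_+.$$

Raise $\pi_j^u$ by a further $\tau'-\tau$, and then use the partial continuation. The extra stage contributes

$$\phi(p)S_{c_0}(p)\min(1,\gamma p)\ge\gamma(1-cp)_+^2,$$

because $\gamma\le c$. The partial continuation contributes at least the second term of (I).

*The case $V_1<V_4$.* Consider the segment of nonnegative prices on which $\sigma=\alpha+G\kappa$, and hence $V_1$, is constant. At the end $\kappa=0$ we have $V_4=V_1$. At the end $\alpha=0$ we have $V_4=G\psi(\sigma/G^2)\le\psi(\sigma)=V_1$. By continuity, the given prices lie between two points of the segment at which $V_4=V_1$. The previous case certifies $V_1$ at both points. Since (6) is linear in the prices and in the law of the path, a mixture of the two paths certifies $V_1$ at the given prices. ∎

## V. Results

### A. The Optimal Rate

**Theorem 5.** *Under uncoded placement, for every $h$ and $\epsilon$ as in (7),*

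$$\Big(1-\frac{2G}{h^2}\Big)R^\infty(M+\epsilon N)\le R^*(M)\le R^\infty(M).\tag{13}$$

*If $L,N_c,N_u\to\infty$ while $G$, $N_c/N_u$ and $M/N_u>0$ stay fixed, then*

$$\lim R^*(M)=\lim\tilde R^*(M)=R^\infty(M).$$

*For selfish uncoded placement, the same statements hold with $R^{(4)}$ in place of $R^\infty$.*

*Proof.* The upper bounds follow from Corollary 1 and $\tilde R^*\le R^*$.

For the lower bound, let $-\lambda$ be a subgradient of $R^\infty$ at $M'=M+\epsilon N$. We may assume $R^\infty(M')>0$, and then $\lambda>0$. By (9),

$$R^\infty(M')+\lambda M'=\min_{M''}\{R^\infty(M'')+\lambda M''\}=\min(V_1,V_4).$$

Theorems 3 and 4 give (13), and the same lower bound with the factor $P_h$ for $\tilde R^*$.

The function $R^\infty$ is continuous and depends only on $G$, $N_c/N_u$ and $M/N_u$. Take the limit with $h$ fixed, and then let $h\to\infty$. The selfish case is identical, since $R^{(4)}$ is convex. ∎

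### B. Comparison of the Schemes

Equation (10) solves the minimization in (3). If $N_u\ge nN_c$, then $r=p$ and $R^{(4)}=R^{(3)}$. If $N_u<nN_c$, put $M_3=N_u+\sqrt{N_cN_u/n}$. Then

$$R^{(4)}(M)=\begin{cases}\dfrac{(\sqrt{N_c}+\sqrt{nN_u})^2}{M}-G,&M\le M_3,\\[2ex]\dfrac{N_c}{M-N_u}-1,&M_3\le M\le N_c+N_u.\end{cases}$$

Let $D=G(N_c+N_u)$ if $N_u\ge nN_c$, and $D=(\sqrt{N_c}+\sqrt{nN_u})^2$ otherwise. In both cases $D>N$.

**Theorem 6.** *The function $R^\infty$ equals $R^{(1)}$ for $M\le M_1$, equals $R^{(4)}$ for $M\ge M_2$, and is affine in between. If $16nN_c<(3G+1)^2N_u$, then*

$$M_1=\frac{2\sqrt N(\sqrt D-\sqrt N)}{n},\qquad M_2=\frac{2\sqrt D(\sqrt D-\sqrt N)}{n}.$$

*Otherwise,*

$$M_1=\frac{N+\sqrt{NN_c}}{2G},\qquad M_2=M_1+\frac{N_u}{2}.$$

*Proof.* At prices $(\lambda N_c,\lambda N_u)$, the difference $V_4-V_1$ is negative for $0<\lambda\le1/N$. Beyond that point it is convex in $\sqrt\lambda$, and it is eventually positive because $D>N$. It therefore has a single zero $\lambda^*$. By (9), the two curves have a common tangent of slope $-\lambda^*$, and their envelope has the stated shape.

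Consider the value of $\lambda$ at which $\mu=n$. There $a=\max(1,nN_c/N_u)$ and $V_4=2\sqrt a-1+n$. Also $V_1\ge2\sqrt{a+Gn}-1$, with equality if $N_u\le nN_c$. Thus $V_4<V_1$ at this value exactly when $\sqrt a<(3G+1)/4$, which is the first case of the theorem.

In that case $V_4=2\sqrt{\lambda^*D}-G$ at $\lambda^*$, and the tangent touches $R^{(4)}$ at $M_2=\sqrt{D/\lambda^*}$. In the other case $V_4=2\sqrt{\lambda^*N_c}-1+\lambda^*N_u$, and $M_2=N_u+\sqrt{N_c/\lambda^*}$. In both cases $V_1=2\sqrt{\lambda^*N}-1$ and $M_1=\sqrt{N/\lambda^*}$. Solving $V_1=V_4$ gives the formulas. ∎

**Corollary 2.** *In the limit of Theorem 5, the following hold under uncoded placement for $M<N_c+N_u$.*

1. *Scheme 1 is optimal for $M\le M_1$.*
2. *If $N_u\ge nN_c$, Scheme 3 is optimal for $M\ge M_2$.*
3. *If $N_u<nN_c$, Scheme 3 is never optimal, and Scheme 2 is optimal for $M\ge\max(M_2,M_3)$.*
4. *If $1/n<N_c/N_u<(3G+1)^2/(16n)$, then $M_2<M_3$. For $M_2<M<M_3$, Scheme 4 is optimal and lies strictly below the convex envelope of Schemes 1, 2 and 3.*

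*Proof.* The first three statements follow from Theorem 6 and (10). In the fourth, $\mu>n$ at $\lambda^*$, so $M_2<M_3$. On the stated interval the supporting slope has $\lambda<\lambda^*$, and the unique minimizer of $\phi(r)+n\phi(p)+\lambda(N_cr+N_up)$ over $(0,1]^2$ has $r<p<1$. Hence $\min_M\{R^{(i)}(M)+\lambda M\}>V_4$ for $i=1,2,3$. ∎

**Corollary 3.** *In the same limit, requiring an uncoded placement to be selfish increases the optimal rate by a factor of at most $2-1/G$. This constant is the best possible.*

*Proof.* For $m=M/N\le1$, take $r=m$ and $p=\min(1,Gm)$ in (3). Since $\phi(p)\le\phi(m)/G$, we get $R^{(4)}\le(2-1/G)R^{(1)}$. Convexity of $R^{(4)}$ then gives $R^{(4)}\le(2-1/G)R^\infty$. If $nN_c=G^2N_u$ and $M/N_u\to0$, the ratio tends to $D/N=2-1/G$. ∎

## VI. Numerical Examples

Table I evaluates the formulas for $N_c=N_u=M$, the proportions used in [7] to study the effect of the number of classes. Schemes 1 and 3 then have limiting rate $G$, Scheme 2 has $2\sqrt G$, and Scheme 4 has $2\sqrt{G-1}$. The lower bound of [8] tends to $\sqrt G$.

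**Table I. Many-user rates for $N_c=N_u=M$**

| $G$ | $M_1/N_u$ | $M_2/N_u$ | Schemes 1, 3 | Scheme 2 | Bound of [8] | Optimum $R^\infty$ |
|---|---|---|---|---|---|---|
| 2 | 0.928 | 1.072 | 2 | 2.828 | 1.414 | 1.982 |
| 3 | 0.828 | 1.000 | 3 | 3.464 | 1.732 | 2.828 |
| 4 | 0.739 | 0.903 | 4 | 4.000 | 2.000 | 3.464 |
| 8 | 0.554 | 0.673 | 8 | 5.657 | 2.828 | 5.292 |

With two classes, the optimum is attained by memory sharing between Schemes 1 and 3. In the other rows it is attained by Scheme 4 alone. In every row, most of the earlier gap is closed by the new lower bound.

## VII. Conclusion

This paper determines the optimal peak and uniform-average rates of coded caching with heterogeneous user profiles, under uncoded placement and in the limit of many users and files. Memory sharing between two schemes suffices. For small caches, the classes should be ignored. For large caches, users should store only what they may request, and the common traffic can carry the unique traffic of one class.

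The exact rate for a finite number of users remains open. So does the question of whether coded placement can lower the limit.

## Appendix: Proof of Lemma 1

Write $S=S_c$, and let $\ell$ denote the right side of (11). We have $v\le\mu$ and $\mu'-\mu=v(c-c^*)/n\ge0$. Since $\Phi\ge0$, only points with $\ell>0$ need attention, and at those points $s<v/\mu\le1$.

We first choose the constants and then reduce (11) to two variables. The two-variable inequality is proved along lines through the point where both variables equal $1/A$, at which it is tight.

### A. Choice of the Constants

Define

$$J=\frac{(c-1)^2}{A-1},\qquad w_0=\mu-\frac{(A-c)^2}{n}-\frac{(A-c)^2}{A-1},\qquad w_1=\frac{(A-c)^2}{A-1}+\mu'-\mu,$$

$$\beta=\frac{Gw_0}{Gw_0+nw_1},\qquad\gamma=\frac{A\beta}{G}.$$

We use form (I) if $\mu\ge n$ and $\gamma\ge1$, and form (II) otherwise. We now check that $c^*>1$, that $w_0,w_1>0$, and that $\gamma\le c$ in form (I). For form (II) we also establish

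$$c=c^*\le G,\qquad\beta w_1\le GJ,\tag{14}$$

$$(1-\beta)\big(c-\tfrac12\big)^2\le(c-1)^2\quad\text{if }n\ge2.\tag{15}$$

*Suppose $\mu<n$.* Write $\mu=v=4\delta$. Then $c=c^*=G-\delta\ge7/4$ and $A=G+\delta$. Moreover,

$$0<w_1=\frac{4\delta^2}{n+\delta}\le\frac{4\delta}{5},\qquad w_0+w_1=4\delta-\frac{4\delta^2}{n}\ge3\delta.$$

Hence $w_0\ge2\delta$, and

$$1-\beta=\frac{nw_1}{n(w_0+w_1)+w_0}\le\min\Big(\frac4{15},\ \delta\Big).\tag{16}$$

This gives (15), because $(c-1)/(c-\frac12)\ge3/5$. Also $A-c=2\delta\le c-1$, so $w_1\le J$ and (14) holds.

*Suppose $\mu\ge n$.* Write $\mu=n(y+\frac12)^2$ with $y\ge\frac12$. Then

$$v=2ny,\qquad c^*=\frac y2+\frac G2+\frac{G}{8y}>1,\qquad A=c+ny\le Gc,$$

$$(A-1)w_0=n\Big[(c-1)y+\frac{A-1}{4}\Big]>0.$$

Clearly $w_1>0$, and $\gamma\le A/G\le c$. Form (II) is used when $\gamma<1$, which is equivalent to

$$(c-1)y+\frac{A-1}{4}<w_0+w_1.\tag{17}$$

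Assume (17). If $c>c^*$, then $c=y+\frac12$ and $w_0+w_1=y^2-\frac14$, while the left side of (17) is at least $y^2-\frac18$. This is impossible. Therefore $c=c^*$ and $w_0+w_1=n(y+\frac14)$.

Now (17) implies $(c-1)(y+\frac14)<n(y+\frac14)$, so $c<G$. The formula for $c^*$ gives

$$AJ-w_1=c^2-A=\big(c-y-\tfrac12\big)^2+\frac n4>0.$$

Together with $\beta<G/A$, this proves (14).

For (15), substitute

$$(c-1)y=\frac{y^2}{2}+\frac{(n-1)y}{2}+\frac G8,\qquad A-1\ge\frac{n-1}{2}+ny$$

into (17). The result is $y<n/2+1$, which is at most $G^2/4$ when $n\ge2$. The arithmetic–geometric mean inequality gives $(c-1)^2\ge(n-1)y+G/4$, so $G(c-1)^2\ge n^2y$. Using $A-1\ge y$, we obtain

$$\frac{\beta}{1-\beta}=\frac{G\big[(c-1)y+(A-1)/4\big]}{n^2y^2}\ge\frac{G(c-3/4)}{n^2y}\ge\frac{c-3/4}{(c-1)^2}.$$

This is equivalent to (15).

### B. Reduction to Two Variables

Fix $p$ and $s<1$. We show that the summands of $\Phi$ are convex in $z=x_j\in[0,s)$. By Jensen's inequality, we may then replace every $x_j$ with $j\ne g$ by

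$$q=(s-p)/n.$$

For $n=1$ this step is unnecessary, so assume $n\ge2$. Each summand vanishes for $z\ge1/c$ and has zero derivative there. It is therefore enough to consider $z<1/c$.

*Form (I).* Put $\zeta(z)=\sqrt{(1-\gamma z)/(1-z)}$, $b_1=\gamma/(1-\gamma z)$ and $b_2=1/(1-z)$. Since $b_2\le b_1\le c/(1-cz)$,

$$\big((1-cz)\zeta\big)''=\zeta\,(b_1-b_2)\Big[c-(1-cz)\frac{b_1+3b_2}{4}\Big]\ge0.$$

The summand is the square of the nonnegative convex function $(1-cz)\zeta$, divided by the positive affine function $s-z$. It is therefore convex.

*Form (II).* By partial fractions, the summand is an affine function plus

$$\frac{1}{1-s}\left[\frac{(1-\beta)(1-cs)^2}{s-z}-\frac{(c-1)^2(1-\beta/s)}{1-z}\right].$$

Put $\sigma=1/s>1$. Since $s-z\le s(1-z)$, the second derivative is at least a positive multiple of

$$(1-\beta)\sigma(c-\sigma)^2-(c-1)^2(1-\beta\sigma)=(\sigma-1)\big[(c-1)^2-(1-\beta)\sigma(2c-1-\sigma)\big].$$

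This is nonnegative by (15), because $\sigma(2c-1-\sigma)\le(c-\frac12)^2$.

From now on, $\Phi$ and $\ell=v-\mu p-n\mu'q$ are functions of $(p,q)$, and $s=p+nq$.

### C. Two Identities

In this subsection and the next, we drop the positive parts in $\Phi$ and $S$ and treat them as rational functions. This changes nothing when $p,q\le1/c$. Put

$$u=1-Aq,\qquad\Delta=p-q,$$

$$\Phi_0=\frac{n(1-p)S(q)}{s-q},\qquad\Phi_1=\frac{(1-cp)^2+n(1-p)S(q)}{s}.$$

Form (I) is $\gamma s\Phi_1+(1-\gamma s)\Phi_0$, and form (II) is $\beta\Phi_1+(1-\beta)\Phi_0$.

We have $s=Gq+\Delta$ and $\ell=\ell_0-\mu\Delta$, where $\ell_0=v-(A^2-c^2)q$. Since $v=2(A-c)$,

$$q\ell_0=(1-cq)^2-u^2.$$

Direct substitution also gives

$$S(q)=1-q\Big[A-\frac{(A-c)^2}{A-1}+\frac{Ju}{1-q}\Big].$$

Define

$$E=nu^2-(v+n)u\Delta+\mu\Delta^2+\frac{nJq}{1-q}\,u\Delta.$$

Expanding in powers of $\Delta$, we find

$$\begin{aligned}(s-q)(\Phi_0-\ell)&=nu^2+\mu\Delta^2-\Delta\big[nS(q)+\ell_0-n\mu q\big]\\&=E+nw_0q\Delta,\\[1ex] s(\Phi_1-\ell)&=Gu^2+(c^2+\mu)\Delta^2-\Delta\big[2c(1-cq)+nS(q)+\ell_0-G\mu q\big]\\&=E+(u-c\Delta)^2-nw_1q\Delta.\end{aligned}$$

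Combine these using the definitions of $\beta$ and $\gamma$. For form (I),

$$(s-q)(\Phi-\ell)=(1-\gamma q)E+\gamma(s-q)(u-c\Delta)^2+w_0q\Delta\big[nu-(A-\gamma)\Delta\big].\tag{18}$$

For form (II),

$$s(s-q)(\Phi-\ell)=(s-\beta q)E+\beta(s-q)(u-c\Delta)^2-\frac{n\beta w_1}{G}\,q\Delta^2.\tag{19}$$

Every term on the right is of second order in $(u,\Delta)$. Thus $\Phi-\ell$ and its gradient vanish at $p=q=1/A$.

### D. The Region $p,q\le1/c$

If $u\Delta\le0$, then $p-1/A$ and $q-1/A$ do not have opposite signs. The segment joining $(p,q)$ to $(1/A,1/A)$ can therefore be oriented so that both coordinates are nondecreasing. Along it, $\Phi$ is a positive combination of products of

$$(1-cp)^2,\qquad1-p,\qquad S(q),\qquad\frac1s,\qquad\frac1{s-q},$$

and, in form (I), $1-\gamma q$. These functions are nonnegative, nonincreasing and convex, so $\Phi$ is convex on the segment. Tangency at $(1/A,1/A)$ gives $\Phi\ge\ell$.

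Now let $u\Delta>0$. By continuity, assume $q>0$. Put $\xi=u/\Delta>0$, and parametrize the line $u=\xi\Delta$ by $\theta=1/q$. Define

$$P=n\xi^2-(v+n)\xi+\mu,\qquad\theta_0=A-n\xi.$$

On this line $s-q=q(\theta-\theta_0)/\xi$. Our point therefore has $\theta>\theta_0$, as well as $\theta\ge c$. If $\mu\ge n$, then $P=n(\xi-y-\frac12)^2\ge0$. If $\mu<n$, then $P=(\xi-1)(n\xi-\mu)$.

We will use the following observation. If $\theta_0>1$, the point $\theta=\theta_0$ has $s=q\in(0,1)$, $p\le0$ and $\Delta\ne0$. There the left sides of (18) and (19) extend to

$$n(1-p)S(q)(1-\gamma q)\qquad\text{and}\qquad n(1-p)S(q)(1-\beta)q,\tag{20}$$

respectively. The second is nonnegative, and so is the first if $\theta_0\ge\gamma$.

*Form (I).* Dividing (18) by $q\Delta^2$ gives

$$\Xi(\theta)=(\theta-\gamma)\Big[P+\frac{nJ\xi}{\theta-1}\Big]+\frac{\gamma(\theta-\theta_0)}{\xi}(\xi-c)^2+w_0(\gamma-\theta_0).$$

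If $\theta_0\le\gamma$, all three terms are nonnegative at our point. If $\theta_0>\gamma$, then $\Xi(\theta_0)\ge0$ by (20). Since $\gamma\ge1$ and $P\ge0$, the function $\Xi$ is nondecreasing for $\theta>1$. It is therefore nonnegative at our point.

*Form (II).* Put $\theta_1=A-(G-\beta)\xi<\theta_0$. Multiplying (19) by $\xi/(q\Delta^2)$ gives

$$\Xi(\theta)=(\theta-\theta_1)\Big[P+\frac{nJ\xi}{\theta-1}\Big]+\beta(\theta-\theta_0)(\xi-c)^2-\frac{n\beta w_1\xi}{G}.$$

There are three cases.

- If $P\ge0$ and $\theta_1\le1$, then $\Xi\ge n\xi(J-\beta w_1/G)\ge0$ at our point, by (14).
- If $P\ge0$ and $\theta_1>1$, then $\Xi$ is nondecreasing for $\theta>1$, and $\Xi(\theta_0)\ge0$ by (20).
- If $P<0$, then $\mu<n$ and $\xi<1$. By (16), $\theta_1>\delta+\beta\ge1$. Hence $\Xi$ is concave for $\theta>1$, and $\Xi(\theta_0)\ge0$. Along the line, $s=1/\xi-(A-G\xi)/(\xi\theta)$ increases to $1/\xi>1$. Our point has $s<1$, so it lies between $\theta_0$ and a value $\theta_2$ where $s=1$. At $\theta_2$ we have $\ell=0\le\Phi$, and $\Delta\ne0$ because $G/A<1$. Thus $\Xi(\theta_2)\ge0$, and concavity applies.

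In every case $\Phi\ge\ell$.

### E. The Remaining Points

We now restore the positive parts.

*Suppose $p\le1/c<q$.* Compare with the point $(p,1/c)$, where the inequality is already proved. In form (I), $\Phi$ does not depend on $q\ge1/c$, while $\ell$ decreases. In form (II), $s\Phi$ does not depend on $q\ge1/c$. Meanwhile $s\ell=s(v-\mu s)$ decreases, since (14) gives

$$s\ge\frac nc\ge\frac nG\ge\frac12\ge\frac{v}{2\mu}.$$

*Suppose $p>1/c$ and $c>c^*$.* Then form (I) is used and $\mu=nc^2$. With $d=(n-1)q$,

$$-\frac{\partial\Phi}{\partial p}\le\frac{n(1+d)}{(p+d)^2}\le\frac{n}{p^2}\le\mu.$$

Thus $\Phi-\ell$ is nondecreasing in $p$, and the claim follows from the case $p=1/c$.

*Suppose $p>1/c$ and $c=c^*$.* Fix $s\in(1/c,1)$, so that $\ell=v-\mu s>0$ is fixed. Let $q$ range over $[0,(s-1/c)/n]$, with $p=s-nq$.

At the left endpoint, $\Phi=n\phi(s)\ge\ell$ by the definition of $v$. At the right endpoint $p=1/c$, so $\Phi\ge\ell>0$ there as well. In particular, the whole interval lies in $q<1/c$. On this interval $\Phi$ equals, in forms (I) and (II) respectively,

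$$n(1-p)(1-cq)\cdot\frac{1-cq}{s-q}\cdot\frac{1-\gamma q}{1-q},\qquad n(1-p)\cdot\frac{1-cq}{1-q}\cdot\frac{1-cq}{s-q}\cdot\frac{s-\beta q}{s}.$$

Every factor is positive and concave in $q$, because $cs>1$, $c>1$ and, in form (I), $\gamma\ge1$. Hence $\Phi$ is log-concave and attains its minimum at an endpoint. This proves (11). ∎
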